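\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\med}{median}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relay}[2]{\hat\gamma_{#1,#2}}

\title{Ising Hysteresis: Representation Theorems for Interacting Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayergoyz's theorem identifies the hysteresis laws that non-interacting relays can produce. We prove the corresponding theorems for interacting Ising spins at zero temperature, observed through their total magnetisation. First, a rate-independent law of one field is a uniform limit of \emph{ferromagnets} if and only if it preserves order, and if and only if it is a single Preisach Attention Layer (PAL) with a monotone readout. This is a converse to the no-passing theorem, and the translation between ferromagnets and monotone readouts has polynomial cost in both directions. Second, for any number of fields on a finite grid, a law is a uniform limit of \emph{antiferromagnets} if and only if it has finite memory at every accuracy and obeys the second law of thermodynamics. Couplings of mixed sign give nothing more. Third, we delimit these results. No family of bounded degree is universal, although a single spin of a tree of degree three can follow any order-preserving Boolean law. With four fields, ferromagnets obey an inequality that no-passing and the second law together do not imply.
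\end{abstract}

\section{Introduction}

The Preisach model \cite{Preisach} describes hysteresis as a weighted sum of independent relays. Its range is known exactly: a law has a Preisach representation when it has the wiping property and congruent minor loops \cite{Mayergoyz,Brokate90}. The same operator has recently been proposed as a sequence modelling layer, the Preisach Attention Layer \cite{Frydrych}.

The standard \emph{interacting} model of hysteresis is the random-field Ising model (RFIM) at zero temperature. With ferromagnetic couplings it obeys the no-passing rule \cite{Middleton}, and therefore has return-point memory \cite{Sethna}. These are necessary conditions, and they leave open which laws actually occur. Frydrych \cite{Frydrych} relates PAL to the mean-field RFIM and asks what becomes of that relation on other graphs. Van Hecke \cite{vanHecke} asks which computations interacting hysteretic elements can perform, and singles out ferromagnetic, antiferromagnetic, reciprocal and sparse interactions.

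\paragraph{This paper.}
We determine which input--output laws are uniform limits of Ising magnetisations when the graph and the static fields may be chosen freely. Uniformity is over input histories of every length. Three features distinguish this problem from simulating a circuit by spins:
\begin{enumerate}
\item \textbf{Reciprocity:} a spin that drives another is pushed back with equal strength.
\item \textbf{No input or output ports:} every spin feels the applied field, and every spin counts equally in the output. Almost all spins must therefore carry the answer.
\item \textbf{No power supply:} every flip must lower the energy, even when the law to be reproduced has almost no loop area to pay for it.
\end{enumerate}

\paragraph{Main contributions.}
\begin{enumerate}
\item With one field, ferromagnets realise exactly the order-preserving laws, which are the one-layer PALs with monotone readout (Theorem~\ref{thm:ferro}). Unweighted graphs suffice.
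\item With any number of fields, antiferromagnets realise exactly the passive laws of finite memory, and so do arbitrary couplings (Theorem~\ref{thm:anti}).
\item Both theorems fail at bounded degree (Theorem~\ref{thm:degree}). The first fails for four fields, even if passivity is added (Theorem~\ref{thm:four}).
\item The number of spins that a ferromagnet needs is polynomially related to the monotone circuit size of the readout (Theorem~\ref{thm:size}).
\end{enumerate}

Section~\ref{sec:bg} fixes the model. Sections~\ref{sec:ferro} and~\ref{sec:anti} prove the representation theorems, Section~\ref{sec:sep} gives the separations, and Section~\ref{sec:size} treats size. Sections~\ref{sec:related} and~\ref{sec:concl} cover earlier work and open questions.

\section{Background}\label{sec:bg}

\subsection{Laws and the Preisach Layer}

Fix integers $k,L\ge1$ and let $\G=\{0,\dots,L\}^k$. A \emph{walk} is a sequence $u=(u_0,\dots,u_T)$ in $\G$ with $u_0=0$ and $\|u_t-u_{t-1}\|_1\le1$. A step with $u_t=u_{t-1}$ is a \emph{pause}. Vectors and sequences are ordered coordinatewise.

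\begin{definition}[Law]
A \emph{law} is a map $F$ from walks to $[0,1]^k$ that is unchanged when pauses are inserted or deleted. It is \emph{order-preserving} if $F(u)\le F(v)$ for all walks $u\le v$ of equal length.
\end{definition}

For $k=1$ we evaluate a law on any sequence in $\G$ starting at $0$ by filling each jump with unit steps. Laws are then precisely the rate-independent functionals on the grid. We write $u\ell$ for $u$ followed by the value $\ell$.

\begin{definition}[Relay and PAL head]
Let $k=1$. For integers $1\le\alpha\le L$ and $\beta<\alpha$, the \emph{relay} $\relay\alpha\beta$ starts at $0$, becomes $1$ when $u_t\ge\alpha$, becomes $0$ when $u_t\le\beta$, and otherwise keeps its value. A \emph{PAL head} is a linear combination of relays.
\end{definition}

Relays with $\beta<0$ never reset, and we identify them with $\relay{\alpha}{-1}$.

\subsection{Driven Ising Magnets}

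\begin{definition}[Magnet]
A \emph{magnet} has $k$ groups of $n$ spins $\sigma_i\in\{0,1\}$. Let $S_j(\sigma)$ count the up spins of group $j$. The energy at field $H\in[0,L]^k$ is
\[
G_H(\sigma)=E(\sigma)-H\cdot S(\sigma),\qquad
E(\sigma)=\sum_i\theta_i\sigma_i-\sum_{i<i'}J_{ii'}\sigma_i\sigma_{i'},
\]
and the \emph{magnetisation} is $S/n$. The magnet is a \emph{ferromagnet} if all $J_{ii'}\ge0$ and an \emph{antiferromagnet} if all $J_{ii'}\le0$.
\end{definition}

Passing to $\pm1$ spins is an affine change that preserves the signs of the couplings. The \emph{drop} of a single-spin flip is the amount by which it lowers $G_H$. A flip is \emph{allowed} if its drop is positive, and a configuration with no allowed flip is \emph{stable}. For a spin $i$ of group $j$, the drop of an up-flip is the \emph{local field}
\[
\lambda_i=H_j-\theta_i+\sum_{i'\ne i}J_{ii'}\sigma_{i'}\qquad(J_{ii'}=J_{i'i}).
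\]
Each magnet comes with an initial configuration that is stable at $H=0$. It starts \emph{from saturation} if this configuration is reached from the all-down one by allowed flips at $H=0$.

\begin{definition}[Runs and realisation]
In a \emph{move} from $H$ to $H'$, the field visits finitely many points of the segment $[H,H']$ in order. Any allowed flips may be made at each point, one at a time, and at $H'$ flips continue until the configuration is stable. A \emph{run} on $u$ consists of moves from $u_{t-1}$ to $u_t$ for $t=1,\dots,T$.

A magnet \emph{$\eps$-realises} $F$ if every run on every walk $u$ ends with $\|S/n-F(u)\|_\infty\le\eps$. A class of magnets \emph{realises} $F$ if for every $\eps>0$ some member $\eps$-realises it.
\end{definition}

Our constructions must thus work for every update order, and for slow ramps as well as sudden steps. The necessity proofs use only sudden steps, in which all flips occur at $H'$.

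\begin{lemma}[No-passing \cite{Middleton,Sethna}]\label{lem:np}
In a ferromagnet, let $\sigma$ be stable at $H$ and let $H'\ge H$. Every move from $H$ to $H'$ uses only up-flips, and ends at the least $\tau\ge\sigma$ that has no allowed up-flip at $H'$. The dual statement holds for $H'\le H$. Consequently, for field sequences whose consecutive terms are comparable, the final configuration $\sigma(u)$ does not depend on the run, and $u\le v$ implies $\sigma(u)\le\sigma(v)$.
\end{lemma}

\begin{proof}
Local fields are non-decreasing in $(\sigma,H)$. Each up spin has a non-negative local field initially or when it flips, so there is no first down-flip. If $\tau\ge\sigma$ has no allowed up-flip at $H'$, there is likewise no first flip that leaves $\{\sigma':\sigma'\le\tau\}$.

For the comparison, suppose that $\sigma\le\sigma'$ move to $\tau,\tau'$ under ordered fields. If the two fields move in the same direction, the description just proved gives $\tau\le\tau'$. If they move apart, $\tau\le\sigma\le\sigma'\le\tau'$. If they approach each other, the description gives $\tau\le\sigma'$, and its dual then gives $\tau\le\tau'$.
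\end{proof}

\section{Ferromagnets and Monotone PAL}\label{sec:ferro}

Throughout this section $k=1$.

\subsection{The Memory of an Order-Preserving Law}

For $0\le w\le L$ consider the PAL head
\begin{equation}\label{eq:heads}
A_w(u)=\sum_{\alpha=1}^{L}\relay{\alpha}{\alpha-w-1}(u).
\end{equation}
Put $B_w=\max(A_w-w,0)$ and $\bar u=(0,A_L,B_L,A_{L-1},B_{L-1},\dots,A_0,B_0)$. The next lemma restates return-point memory \cite{Sethna} in terms of play operators \cite{BS}. We need this form because $\bar u$ has fixed length and is monotone in the relays.

\begin{lemma}[Canonical history]\label{lem:canon}
Every order-preserving law satisfies $F(u)=F(\bar u)$.
\end{lemma}

\begin{proof}
A jump from $a$ to $b$ can be filled by the values $\med(a-i,b,a+i)$, $1\le i\le L$, which are monotone in $(a,b)$. So $F$ preserves the order of arbitrary sequences. Suppose that a sequence contains a block $a,x_1,\dots,x_r,b$ with every $x_i$ between $a$ and $b$. Replacing all $x_i$ by $a$, or all by $b$, gives a lower and an upper bound with the same value of $F$. Deleting the $x_i$ therefore preserves $F$. Let $\sim$ be the equivalence generated by these deletions; it is compatible with appending values. We prove $u\sim\bar u$ by induction on the walk, the trivial walk being clear.

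Comparing the indicators $\one[A_w\ge\alpha]$ with the relays in \eqref{eq:heads} shows that $A_w$ starts at $0$ and is updated by $A_w\leftarrow\med(u_t,A_w,u_t+w)$. Hence $A_0=B_0=u_t$ and, by induction, $A_{w+1}-A_w\in\{0,1\}$. In particular the intervals $[B_w,A_w]$ increase with $w$.

Let $u$ end at $a$ and let $b=a\pm1$. We must show that $\bar ub\sim\overline{ub}$.

If $b=a+1$, the heads that change are those with $A_w=a$, say $w\le w^*$. If $w^*=L$, both sequences run from $0$ to $b$ inside $[0,b]$, so both reduce to $(0,b)$. Otherwise $A_{w^*+1}=b$. The sequences then agree up to the entry $B_{w^*+1}$, stay in $[B_{w^*+1},b]$ afterwards, and end at $b$. Again they have a common reduction.

If $b=a-1$, the heads that change are those with $A_w-w=a$, say $w\le w^*$. Here $w^*<L$ because $A_L-L\le0<a$, and $B_{w^*+1}=b$. The sequences agree up to $A_{w^*+1}$, stay in $[b,A_{w^*+1}]$ afterwards, and end at $b$.
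\end{proof}

\subsection{Compiling a Readout into a Ferromagnet}

A \emph{relay circuit} is a circuit whose inputs are relays or constants, and whose gates take the AND or OR of two distinct earlier nodes. Every node $g$ defines an order-preserving law with values in $\{0,1\}$.

The magnet will store, besides $g(u)$, the \emph{look-ahead bits}
\[
g_\ell(u)=g(u\ell),\qquad 0\le\ell\le L.
\]
These bits set the switching field of a large block of spins, which the applied field then flips by itself. Changing a bit against the reaction of that block would cost macroscopic energy. The following lemma shows that this is never required.

\begin{lemma}[Look-ahead]\label{lem:look}
The bit $g_\ell(u)$ is non-decreasing in $\ell$. If $b=u_T+1$, then $g_\ell(ub)\ge g_\ell(u)$, and strict inequality implies $g(ub)=1$. If $b=u_T-1$, then $g_\ell(ub)\le g_\ell(u)$, and strict inequality implies $g(ub)=0$.
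\end{lemma}

\begin{proof}
The weak inequalities follow from order preservation, after comparing $ub\ell$ with $uu_T\ell$. Suppose $b=u_T+1$ and $g(ub)=0$. For $\ell\ge b$ the sequences $ub\ell$ and $u\ell$ give the same walk. For $\ell<b$ we have $g_\ell(ub)\le g(ub)=0$. So no bit increases. The other case is symmetric.
\end{proof}

\begin{proposition}[Compilation]\label{prop:compile}
Let $F$ be the average of $R$ nodes, with repetitions allowed, of a relay circuit with $s$ nodes. For $0<\eps\le1$, $F$ is $\eps$-realised by a ferromagnet with $n=O(R+Ls^2/\eps)$ spins and integer couplings at most $n$, started from saturation.
\end{proposition}

\begin{proof}
\textbf{Construction.} Put $C=2L+2$ and $N_0=2L+4Cs+1$. Give each node $g$ an integer $N_g\ge N_0$, to be fixed at the end, and let $K=\max_gN_g$. Node $g$ receives \emph{bulk} spins $x_{g,i}$ for $1\le i\le N_g$ and \emph{memory} spins $z_{g,\ell}$ for $0\le\ell\le L$. A gate also receives \emph{pawls} $p_{g,\ell}$ and $r_{g,\ell}$.

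Set $\chi_{g,\ell}=1$ if $g_\ell\equiv1$, $\chi_{g,\ell}=-1$ if $g_\ell\equiv0$, and $\chi_{g,\ell}=0$ otherwise. Define
\begin{align*}
D_{g,\ell}&=H+\sum_ix_{g,i}-\frac{N_g}2+C\sum_{f\text{ reads }g}(p_{f,\ell}+r_{f,\ell}),\\
Y_{g,\ell}&=H+C\,(z_{g',\ell}+z_{g'',\ell}-\vartheta_g).
\end{align*}
The second line applies to a gate $g$ with inputs $g',g''$, where $\vartheta_g=3/2$ for AND and $1/2$ for OR. The local fields are
\begin{align*}
\lambda(x_{g,i})&=H-L-\tfrac12+\textstyle\sum_\ell z_{g,\ell},\\
\lambda(z_{g,\ell})&=D_{g,\ell}+2K\chi_{g,\ell}+K(p_{g,\ell}+r_{g,\ell}-1),\\
\lambda(p_{g,\ell})&=Y_{g,\ell}+Kz_{g,\ell},\\
\lambda(r_{g,\ell})&=Y_{g,\ell}+K(z_{g,\ell}-1).
\end{align*}
For input nodes the last term of $\lambda(z_{g,\ell})$ is omitted. These are the local fields of a ferromagnet: the couplings are symmetric, and equal $1$, $C$ or $K$.

We use three facts, valid for $H\in\G$.
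\begin{enumerate}
\item[(a)] If $z_{g,\ell}=g_\ell(u)$ for all $\ell$, then $\lambda(x_{g,i})$ is positive when $g_H(u)=1$ and negative otherwise. Indeed it equals $H-\ell^*+\frac12$, where $\ell^*$ is the least $\ell$ with $g_\ell(u)=1$, or $L+1$ if there is none.
\item[(b)] We always have $|D_{g,\ell}|<K$. Moreover $D_{g,\ell}$ is positive if the bulk of $g$ is all up and negative if it is all down. This follows from $N_g/2>L+2Cs$.
\item[(c)] $Y_{g,\ell}$ is positive if the gate is true on $(z_{g',\ell},z_{g'',\ell})$ and negative otherwise, since $C/2>L$.
\end{enumerate}

\textbf{Stability.} Let $\sigma^*(u)$ be the configuration
\[
x_{g,i}=g(u),\qquad z_{g,\ell}=p_{g,\ell}=r_{g,\ell}=g_\ell(u).
\]
It is stable at $u_T$. For the bulk this is (a), and for the pawls it is (c). A memory spin of a gate, or one with $\chi_{g,\ell}\ne0$, is held by a term of size at least $K>|D_{g,\ell}|$. Every other memory spin belongs to a relay with $\beta<\ell<\alpha$. There $g_\ell(u)=g(u)$, and (b) applies.

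\textbf{Initial state.} If $g_\ell=1$ on the trivial walk, then $g_\ell\equiv1$ by order preservation. From the all-down configuration at $H=0$ we may therefore raise exactly these memory spins. By (c) and (a) we may then raise the required pawls and bulk spins. This reaches $\sigma^*(0)$.

\textbf{Steps.} By Lemma~\ref{lem:np} it suffices to exhibit one sequence of flips, allowed at $H=b$, from $\sigma^*(u)$ to $\sigma^*(ub)$. First set every bulk spin to $g(ub)=g_b(u)$, as (a) permits. Then treat the nodes in topological order.

Suppose that $g_\ell$ has to rise. Then $\chi_{g,\ell}=0$, and Lemma~\ref{lem:look} shows that the bulk of $g$ is up, so $D_{g,\ell}>0$. At an input node, $z_{g,\ell}$ can rise at once. At a gate the inputs have already been updated, so $Y_{g,\ell}>0$. Raise $p_{g,\ell},z_{g,\ell},r_{g,\ell}$ in that order. Their local fields when they flip are $Y_{g,\ell},D_{g,\ell},Y_{g,\ell}$, all positive.

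If $g_\ell$ has to fall, the bulk is down and $D_{g,\ell}<0$. At an input node $z_{g,\ell}$ falls at once. At a gate, lower $r_{g,\ell},z_{g,\ell},p_{g,\ell}$ in that order. The local fields are again $Y_{g,\ell},D_{g,\ell},Y_{g,\ell}$, now all negative.

\textbf{Magnetisation.} Let $n_0=s(N_0+3L+3)$ and $N=\lceil n_0/(\eps R)\rceil$. If $g$ occurs $m_g$ times in the average, take $N_g=N_0+m_gN$. Then a set of $RN$ bulk spins has mean exactly $F(u)$, and there are at most $n_0\le\eps RN$ other spins. Since $n_0=O(Ls^2)$, the proposition follows.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Representation by ferromagnets]\label{thm:ferro}
For a law $F$ of one field, the following are equivalent.
\begin{enumerate}
\item[(i)] Ferromagnets realise $F$.
\item[(ii)] $F$ is order-preserving.
\item[(iii)] $F=\Psi(A_0,\dots,A_L)$ for the PAL heads \eqref{eq:heads} and a non-decreasing $\Psi:\G^{L+1}\to[0,1]$.
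\item[(iv)] Ferromagnets with all $J_{ii'}\in\{0,1\}$, started from saturation, realise $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Order preservation survives limits, so Lemma~\ref{lem:np} gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), define $\Psi(A)=F(0,A_L,B_L,\dots,A_0,B_0)$ for every $A\in\G^{L+1}$ and apply Lemma~\ref{lem:canon}.

Assume (iii). The functions $\one[\Psi\ge\rho/R]$, $1\le\rho\le R$, are monotone Boolean functions of the relays, so they are nodes of a relay circuit. Their average is within $1/R$ of $F$. Proposition~\ref{prop:compile} approximates it by a ferromagnet with integer couplings at most $n$.

Replace each spin by $n$ mutually non-adjacent copies with the same $\theta_i$. Join the copies of $i$ and $i'$ by a $J_{ii'}$-regular bipartite graph with unit couplings. When copies agree, local fields are unchanged. Each allowed flip therefore lifts to $n$ allowed flips, and stable configurations lift to stable ones. By Lemma~\ref{lem:np} the magnetisation is unchanged. This proves (iv), which trivially implies (i).
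\end{proof}

The grid can be removed.

\begin{corollary}[Real inputs]
Let $F$ be a rate-independent, order-preserving, $[0,1]$-valued functional on finite sequences in $[0,1]$ starting at $0$. For every $L$ and $\eps>0$ some ferromagnet has magnetisation $m$ satisfying
\[
F(\lfloor Lu\rfloor/L)-\eps\le m(u)\le F(\lceil Lu\rceil/L)+\eps\qquad\text{for all }u.
\]
If $F$ is uniformly continuous in the supremum norm, it is thus a uniform limit of ferromagnetic magnetisations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ferro} to the restriction of $F$ to the grid of mesh $1/L$, and rescale the energy. Lemma~\ref{lem:np} gives $m(\lfloor Lu\rfloor/L)\le m(u)\le m(\lceil Lu\rceil/L)$.
\end{proof}

\begin{remark}[The Preisach--RFIM correspondence]
On general graphs, ferromagnets correspond exactly to PAL with a \emph{monotone} readout. Linear readouts do not suffice: the law $\relay30\wedge\relay21$ has minor loops of two different heights between the fields $1$ and $2$.
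\end{remark}

\section{Antiferromagnets and the Second Law}\label{sec:anti}

The number $k$ of fields is now arbitrary.

\subsection{Finite Memory and Passivity}

A \emph{machine} has a finite state set $Q$, a field $h(q)\in\G$ and an output $M(q)\in[0,1]^k$ for each state, and an initial state $q_0$ with $h(q_0)=0$. For each $q$ and each grid neighbour $b$ of $h(q)$ it has one transition $q\to q'$ with $h(q')=b$. We assume that all states are reachable. Reading a walk and ignoring its pauses, a machine defines a \emph{finite-state law}.

\begin{definition}[Finite memory, passivity]
A law has \emph{finite memory} if it is a uniform limit of finite-state laws. The \emph{work} done on $F$ along $u$ is
\[
W_F(u)=\sum_{t=1}^Tu_t\cdot\bigl(F(u_{0:t})-F(u_{0:t-1})\bigr).
\]
The law is \emph{passive} if $\liminf_{r\to\infty}W_F(uc^r)/r\ge0$ for every walk $u$ and every closed grid path $c$ based at its endpoint.
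\end{definition}

Passivity says that no periodic protocol extracts work at a positive rate. Summation by parts gives
\begin{equation}\label{eq:parts}
W_F(u)=u_T\cdot F(u)-\sum_{t=1}^T(u_t-u_{t-1})\cdot F(u_{0:t-1}).
\end{equation}
Hence laws within distance $\eps$ have works within $\eps(T+kL)$. We also use that $\sum_tu_t\cdot(u_t-u_{t-1})=m/2$ around a closed path of $m$ unit steps.

\begin{lemma}[Strict storage function]\label{lem:storage}
A passive law of finite memory is a uniform limit of laws of machines that have rational outputs and admit $V:Q\to\mathbb R$ and $\kappa>0$ with
\begin{equation}\label{eq:storage}
V(q')-V(q)\le h(q')\cdot\bigl(M(q')-M(q)\bigr)-\kappa\quad\text{for every transition }q\to q'.
\end{equation}
\end{lemma}

\begin{proof}
Take a rational $\delta\in(0,1)$ and put $\kappa=\delta/(4L)$. Choose a machine with rational outputs $M_0$ whose law is within $\kappa$ of $F$. By passivity and \eqref{eq:parts}, the work of $M_0$ around any cycle of $m$ transitions is at least $-\kappa m$.

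Set $M=(1-\delta)M_0+\delta h/L$, which changes the outputs by at most $\delta$. The work of $M$ around the cycle is at least $-\kappa m+\delta m/(2L)=\kappa m$. If transitions are weighted by the right side of \eqref{eq:storage}, there is thus no negative cycle. Let $V(q)$ be the least weight of a path from $q_0$ to $q$.
\end{proof}

\subsection{Encoding Transitions as Tracks}

Fix such a machine and an integer $N$ that makes all $NM(q)$ integral. We first build an energy landscape with a flat track for each transition, and then tilt the tracks. A quadratic energy is antiferromagnetic exactly when its coefficients on products of distinct spins are non-negative. Additive constants play no role.

For a transition $e:q\to q'$, let $j(e)$ be the field coordinate that changes. Call $e$ \emph{increasing} or \emph{decreasing} according to the sign of the change. Form a graph $\Gamma$ on $Q$ and new vertices $e^-,e^+$ by including the path $q,e^-,e^+,q'$ for every $e$. The spins are as follows.
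\begin{itemize}
\item A \emph{register} $\mathcal R$, made of $N$ bulk spins in each group and one marker per state. Its spins are denoted $x_i$, and $X\subseteq\mathcal R$ is the set of those that are up.
\item A \emph{token} $t_v$ for each vertex $v$ of $\Gamma$, and a \emph{carrier} $c_e$ for each transition.
\item A \emph{latch} $y_e$ for each decreasing transition.
\end{itemize}
The spins $t_{e^-}$ and $y_e$ lie in group $j(e)$. All other non-bulk spins lie in group $1$.

Let $X_q$ consist of the marker of $q$ and the first $NM_j(q)$ bulk spins of each group $j$. For $e:q\to q'$ put
\[
X_{e^-}=X_q,\quad X_{e^+}=X_{q'},\quad I_e=X_q\cap X_{q'},\quad D_e=X_q\setminus X_{q'},\quad U_e=X_{q'}\setminus X_q.
\]
The markers make $D_e$ and $U_e$ non-empty. We describe a configuration of the non-latch spins by listing its up tokens and carriers, followed by $X$. The \emph{track} of $e$ is
\begin{align*}
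(q;X_q)&\xrightarrow{1}(q,e^-;X_q)\xrightarrow{2}(e^-;X_q)\xrightarrow{3}(e^-,c_e;X_q)\Longrightarrow(e^-,c_e;I_e)\\
&\xrightarrow{4}(e^-,e^+,c_e;I_e)\xrightarrow{5}(e^+,c_e;I_e)\Longrightarrow(e^+,c_e;X_{q'})\\
&\xrightarrow{6}(e^+;X_{q'})\xrightarrow{7}(e^+,q';X_{q'})\xrightarrow{8}(q';X_{q'}).
\end{align*}
A numbered arrow is one flip. The first double arrow lowers the spins of $D_e$ in any order, and the second raises those of $U_e$ in any order. All intermediate configurations belong to the track.

Let $Z$ be the union of the tracks. Distinct tracks meet only at their endpoints. Comparing tokens and carriers shows that the only single flips within $Z$ are those displayed and their reversals.

\begin{lemma}[Confinement]\label{lem:tracks}
There is a non-negative, integer-valued quadratic function $\Pi$ of the non-latch spins with zero set $Z$. All its quadratic coefficients are non-negative. Those of $t_vt_w$, and of $c_ex_i$ for $i\in D_e\cup U_e$, are positive.
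\end{lemma}

\begin{proof}
With $\nu=\sum_vt_v$, and with sums over unordered pairs of distinct vertices, let
\[
\Pi_0=\tfrac12(\nu-1)(\nu-2)+\sum_{vw\notin\Gamma}t_vt_w+\sum_e\sum_{v\ne e^\pm}c_et_v.
\]
This is a non-negative integer. It vanishes exactly when the up tokens form a vertex or an edge of $\Gamma$, and $c_e=1$ only if they lie in $\{e^-,e^+\}$. Next let
\begin{align*}
\Pi_1={}&-|X|+\sum_vt_v\bigl(|X_v|+2|X\setminus X_v|\bigr)-\sum_{vw\in\Gamma}t_vt_w|X_v\cup X_w|+\sum_et_{e^-}t_{e^+}\\
&+\sum_ec_e\Bigl(|X\cap(D_e\cup U_e)|+1-|D_e|-|U_e|+(|U_e|-1)t_{e^-}+(|D_e|-1)t_{e^+}\Bigr).
\end{align*}
Put $\Pi=P\Pi_0+\Pi_1$ for an integer $P>|\mathcal R|+\max|\Pi_1|$. The coefficients have the stated signs, and $\Pi>0$ wherever $\Pi_0>0$.

Suppose $\Pi_0=0$. If the token set is $\{q\}$, then $\Pi_1=|X\mathbin\triangle X_q|$. If it is an edge containing a state $q$, then $\Pi_1=|X_q\setminus X|+3|X\setminus X_q|$. Otherwise it lies in some $\{e^-,e^+\}$. Writing
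\[
a=|X\cap D_e|,\quad b=|X\cap U_e|,\quad o=|I_e\setminus X|,\quad o'=|X\setminus(X_q\cup X_{q'})|,
\]
we obtain the following values of $\Pi_1$:
\[
\begin{array}{l|ll}
\text{tokens}&c_e=0&c_e=1\\\hline
e^-&(|D_e|-a)+b+o+o'&2b+o+o'\\
e^-,e^+&1+a+b+o+3o'&2a+2b+o+3o'\\
e^+&a+(|U_e|-b)+o+o'&2a+o+o'
\end{array}
\]
All these values are non-negative, and they vanish exactly on $Z$.
\end{proof}

Let $\sigma_q$ denote $(q;X_q)$ with all latches up.

\begin{proposition}[Driving the tracks]\label{prop:drive}
For large $N$ there is an antiferromagnetic energy with the following property. Each $\sigma_q$ is stable at $h(q)$, and for each transition $q\to q'$, every move from $h(q)$ to $h(q')$ takes $\sigma_q$ to $\sigma_{q'}$.
\end{proposition}

\begin{proof}
Put $B=2L+6$ and $\eta=1/|\mathcal R|$, and assume $N\kappa\ge8B$. We take $E=K\Pi+E_1+E_2$.

\textbf{The tilt.} We choose $E_1$ with $E_1(\sigma_q)=NV(q)$, so that along the track of $e:q\to q'$ the function $E_1-h(q')\cdot S$ has these drops:
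\begin{itemize}
\item at arrow 1, $\frac12$ if $e$ is increasing and $-3$ if it is decreasing;
\item at arrows 2--7, $B$;
\item at each register flip, $\eta$.
\end{itemize}
The vector $S(\sigma_q)-NM(q)$ does not depend on $q$. By \eqref{eq:storage} the total drop along the track is therefore at least $N\kappa$, which leaves at least $B$ for arrow 8.

Such an $E_1$ can be taken quadratic. The coefficients of the $t_q$ fix the endpoint values, and those of $c_ex_i$, $i\in D_e\cup U_e$, fix the register drops. Seven levels remain on each track, namely those with up tokens and carriers
\[
(e^-),\ (e^+),\ (q,e^-),\ (e^+,q'),\ (e^-,c_e),\ (e^+,c_e),\ (e^-,e^+,c_e).
\]
They are fixed in turn by the coefficients of
\[
t_{e^-},\quad t_{e^+},\quad t_qt_{e^-},\quad t_{e^+}t_{q'},\quad c_et_{e^-},\quad c_et_{e^+},\quad t_{e^-}t_{e^+},
\]
none of which affects another track. Finally, $c_et_{e^-}+c_et_{e^+}-c_e-t_{e^-}t_{e^+}$ vanishes on $Z$. Adding a large multiple of it makes the coefficients of $c_et_{e^\pm}$ non-negative.

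\textbf{The latches.} Let $E_2$ be the sum, over decreasing transitions $e:q\to q'$ with $j=j(e)$, of
\[
(1-y_e)\bigl[(L+5)(1-t_q)-4t_{e^-}-h_j(q')-\tfrac12\bigr].
\]
Its quadratic coefficients are non-negative, and it vanishes when all latches are up. By Lemma~\ref{lem:tracks}, $E$ is antiferromagnetic for large $K$. For large $K$, moreover, no flip that leaves $Z$ is allowed at any field in $[0,L]^k$, whatever the latches.

\textbf{Allowed flips.} Say that $H$ has \emph{crossed} $e:q\to q'$ if $H_j$ is strictly closer to $h_j(q')$ than to $h_j(q)$, where $j=j(e)$. Suppose that at most one latch is down. In (b) and (c) suppose also that $\|H-h(q)\|_\infty\le1$.
\begin{enumerate}
\item[(a)] The field and the latch alter the drops of arrows 2--8 by at most $L+(L+5)<B$. These arrows are always allowed forwards and never backwards.
\item[(b)] If $e$ is increasing, arrow 1 has drop $H_j-h_j(q)-\frac12$. This is positive exactly when $H$ has crossed $e$.
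\item[(c)] If $e$ is decreasing, arrow 1 has drop $H_j-h_j(q')-3+4(1-y_e)$. This is positive if $y_e=0$ and negative if $y_e=1$.
\item[(d)] The local field of $y_e$ is $H_j-h_j(q')-\frac12+(L+5)(1-t_q)-4t_{e^-}$. It is positive if $t_q=0$. If $t_q=1$, it is negative when $H$ has crossed $e$, and non-negative when $H$ has not crossed $e$ and $t_{e^-}=0$.
\end{enumerate}
In particular $\sigma_q$ is stable at $h(q)$.

\textbf{A move.} Start at $\sigma_q$ and move the field along $e:q\to q'$. Nothing flips before the field crosses $e$. The field crosses no other transition out of $q$. Once it has crossed $e$, it stays at distance less than $\frac12$ from $h(q')$, so it has crossed no transition out of $q'$. By (a)--(d), the configuration stays on the track of $e$, no latch other than $y_e$ falls, and no numbered arrow is reversed.

At the final field $h(q')$, every forward register flip has drop $\eta>0$. Thus at each point of the track except the last, either a forward flip or the fall of $y_e$ is allowed. The move must therefore end at $(q';X_{q'})$. There $t_q=0$, so by (d) stability forces $y_e=1$ if that latch exists.
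\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Representation by antiferromagnets]\label{thm:anti}
For a law $F$ of any number of fields, the following are equivalent.
\begin{enumerate}
\item[(i)] Magnets with couplings of arbitrary sign realise $F$.
\item[(ii)] $F$ is passive and has finite memory.
\item[(iii)] Antiferromagnets realise $F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and take a magnet that $\eps$-realises $F$. Use sudden steps, and always flip the first unstable spin. This defines a finite-state law $m$ within $\eps$ of $F$, so $F$ has finite memory. Every step satisfies
\[
E(\sigma_t)-E(\sigma_{t-1})\le u_t\cdot\bigl(S(\sigma_t)-S(\sigma_{t-1})\bigr),
\]
so $W_m$ is bounded below. By \eqref{eq:parts}, $\liminf_rW_F(uc^r)/r\ge-\eps|c|$. Letting $\eps\to0$ gives (ii).

Assume (ii). Apply Lemma~\ref{lem:storage} and Proposition~\ref{prop:drive}, with initial configuration $\sigma_{q_0}$. Equalise the group sizes with isolated down spins having $\theta_i=L+1$. The number of non-bulk spins does not depend on $N$, so the magnetisation of $\sigma_q$ is $M(q)+O(1/N)$. This proves (iii), which trivially implies (i).
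\end{proof}

\begin{corollary}[Every machine occurs]\label{cor:machine}
For every finite-state law $F$, antiferromagnets realise $(F(u)+u_T)/(L+1)$.
\end{corollary}

\begin{proof}
Half the steps of a closed path of $m$ unit steps are increasing. By \eqref{eq:parts}, the mean work of $F$ per circuit is at least $-m/2$. The work of the term $u_T$ is $m/2$, so the sum is passive.
\end{proof}

\begin{remark}[When the extremum stack suffices]
The extremum stack is asserted in \cite{Frydrych,Frydrych2} to determine every rate-independent functional. This needs a further hypothesis. The parity of the number of times a relay has switched on is rate-independent, yet it separates $(0,L,0)$ from $(0,L,0,L,0)$, which leave every relay in the same state. By Corollary~\ref{cor:machine}, such behaviour occurs in magnets. Lemma~\ref{lem:canon} shows that order preservation is a sufficient hypothesis.
\end{remark}

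\section{Expressiveness Separations}\label{sec:sep}

\subsection{Short-Range Interactions}

Let $k=1$. Bounded degree does not restrict what a single spin can compute.

\begin{proposition}[Trees of degree three]\label{prop:tree}
Every order-preserving law with values in $\{0,1\}$ is exactly the state of one spin of a ferromagnet on a tree of maximum degree three.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:canon} the law is an AND/OR formula in relays and constants. We build the tree downwards from the root. In each case below, $\rho$ is the coupling of the current spin to its parent $\sigma^\uparrow$, with $\rho=0$ at the root, and $\sigma',\sigma''$ are its inputs.

A \emph{gate} has local field $H+C(\sigma'+\sigma''-d)+\frac12+\rho\sigma^\uparrow$, where $C=\rho+L+1$, with $d=2$ for AND and $d=1$ for OR. The sign of this field gives the value of the gate, whatever $H$ and $\sigma^\uparrow$ are.

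A \emph{sensor} for $\one[H\ge j]$ is a leaf with local field $H-j+\frac14+\rho\sigma^\uparrow$ if $\rho\le\frac12$. Otherwise it has two sensors for the same $j$ as inputs, and local field $H-j+\frac14+\frac\rho2(\sigma'+\sigma''-2)+\rho\sigma^\uparrow$. The recursion ends because $\rho$ halves. For $H\in\G$, the sign is correct once the inputs are correct. Taking $j=0$ or $j=L+1$ gives the constants.

A \emph{relay} consists of two gates sharing one bond of strength $C=\rho+L+1$:
\[
r=\one[H\ge\beta+1]\wedge p,\qquad p=\one[H\ge\alpha]\vee r.
\]
Both use this value of $C$, and only $r$ has a parent. The state $p=r=\relay\alpha\beta(u)$ is stable. When the relay switches on, $p$ can rise and then $r$. When it switches off, $r$ can fall and then $p$.

The intended values therefore form a stable configuration. It is reached, initially and after each step, by flipping from the leaves upwards. Lemma~\ref{lem:np} completes the proof.
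\end{proof}

Bounded degree does restrict the total magnetisation. Let $\deg i$ be the number of non-zero couplings at spin $i$.

\begin{theorem}[No bounded degree is universal]\label{thm:degree}
If a magnet with couplings of any sign $\frac14$-realises the order-preserving law $f(u)=\one[u_T+\max_tu_t\ge L]$, then
\[
\frac1n\sum_i2^{\deg i}\ge\frac14\Bigl\lfloor\frac L8\Bigr\rfloor.
\]
\end{theorem}

\begin{proof}
Let $j\le L/2$ be a positive multiple of $4$. Raise the field to $L-j$, lower it to $j-1$, and then alternate between $j$ and $j-1$ by sudden steps. The law alternates between $1$ and $0$.

A flip at field $H$ has drop $H\Delta S-\Delta E$. The quantity $(j-1)S-E$ is bounded, and each step to $j$ raises $S$ by at most $n$. The drops in $r$ cycles therefore sum to at most $rn+O(1)$. All drops are positive, so some step to $j$ has total drop less than $n+1$.

In that step at least $n/2$ distinct spins flip up, and at most $n/4$ flips have drop at least $4$. So for at least $n/4$ spins, the threshold $\theta_i-\sum_{i'}J_{ii'}\sigma_{i'}$ takes a value in $(j-4,j)$. These $\lfloor L/8\rfloor$ intervals are disjoint, and the threshold of spin $i$ takes at most $2^{\deg i}$ values. Summing over $j$ proves the claim.
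\end{proof}

In particular, no fixed Bethe lattice or finite-dimensional lattice of finite range realises all monotone PALs.

\subsection{Ferromagnets with Four Fields}

For one field, Theorems~\ref{thm:ferro} and~\ref{thm:anti} show that order preservation implies passivity. For several fields, one might expect the two conditions together to characterise ferromagnets. They do not.

We use an inequality of Ingleton type. It is a form of the obstruction to graph-cut representations found by \v Zivn\'y, Cohen and Jeavons \cite{ZCJ}, and the proof follows their method. Subsets of $\{1,2,3,4\}$ are written as strings. Put
\[
\mathcal A=\{12,13,14,23,24\},\qquad\mathcal B=\{1,2,34,123,124\}.
\]

\begin{lemma}\label{lem:ingleton}
In a ferromagnet with $k=4$, fix $\sigma^-\le\sigma^+$ and let $\Phi^*(H)=-\frac1n\min_{\sigma^-\le\sigma\le\sigma^+}G_H(\sigma)$. Then
\[
\sum_{A\in\mathcal A}\Phi^*(L\one_A)\le\sum_{B\in\mathcal B}\Phi^*(L\one_B).
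\]
\end{lemma}

\begin{proof}
Define a size-preserving map $\varphi:2^{\mathcal A}\to2^{\mathcal B}$ as follows.
\begin{itemize}
\item $\{14\}$ and $\{24\}$ go to $\{124\}$; other singletons go to $\{123\}$.
\item $\{13,23\}\mapsto\{34,123\}$ and $\{14,24\}\mapsto\{34,124\}$; other pairs go to $\{123,124\}$.
\item $\{12,13,14\}\mapsto\{1,123,124\}$ and $\{12,23,24\}\mapsto\{2,123,124\}$; other triples go to $\{34,123,124\}$.
\item Quadruples containing $\{12,23,24\}$ go to $\mathcal B\setminus\{1\}$; the others go to $\mathcal B\setminus\{2\}$.
\end{itemize}
Comparing consecutive sizes shows that $\varphi$ preserves inclusion. Hence $|\varphi(X)\cap\varphi(Y)|\ge|X\cap Y|$. Also, for each $j$, it sends $\{A\in\mathcal A:j\in A\}$ to $\{B\in\mathcal B:j\in B\}$.

Take minimisers $\sigma^A$ at the fields $L\one_A$, and set $X_i=\{A:\sigma^A_i=1\}$. Define $\tau^B_i=\one[B\in\varphi(X_i)]$. These configurations lie between $\sigma^-$ and $\sigma^+$. In passing from $\sum_AG_{L\one_A}(\sigma^A)$ to $\sum_BG_{L\one_B}(\tau^B)$, the terms in $\theta_i$ are unchanged. By the intersection inequality, neither the coupling terms nor the field terms increase.
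\end{proof}

\begin{theorem}[A further constraint]\label{thm:four}
For $k=4$ and $L\ge60$ there is a passive, order-preserving law, depending only on the current field, that no ferromagnet $\eps$-realises with $\eps<1/200$.
\end{theorem}

\begin{proof}
On $[0,1]^4$ write $\bar x_j=1-x_j$ and set
\[
p(x)=x_1x_2x_3x_4+\bar x_1\bar x_2\bar x_3\bar x_4-\bar x_1\bar x_2x_3x_4,\qquad
\Phi(x)=\tfrac15\Bigl(p(x)+\tfrac32\|x\|_2^2+\sum_jx_j\Bigr).
\]
The first derivatives of $p$ lie in $[-1,1]$. Its mixed second derivatives lie in $[0,1]$: up to symmetry they are $\partial_1\partial_2p=\bar x_3\bar x_4$, $\partial_3\partial_4p=x_1x_2$ and $\partial_1\partial_3p=1-x_2\bar x_4$. The Hessian of $\Phi$ is thus entrywise non-negative and diagonally dominant. So $F(u)=\nabla\Phi(u_T/L)$ is an order-preserving law, and it is passive by \eqref{eq:parts} and the convexity of $\Phi$. Direct evaluation gives
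\begin{equation}\label{eq:violate}
\sum_{A\in\mathcal A}\Phi(\one_A)-\sum_{B\in\mathcal B}\Phi(\one_B)=\tfrac15.
\end{equation}

Suppose a ferromagnet $\eps$-realises $F$. Let $\sigma^-$ be its initial configuration, and $\sigma^+$ its configuration after an increasing walk to $(L,L,L,L)$. For $H\in\G$ let $\tau_H$ minimise $G_H$ between $\sigma^-$ and $\sigma^+$.

By Lemma~\ref{lem:np}, a run on an increasing walk to $H$ stays below $\sigma^+$. It also stays below $\tau_H$, since the first flip violating this would improve $\tau_H$ within the interval. Dually, a run descending from $\sigma^+$ to the field $H$ stays above $\tau_H$. Therefore $\|S(\tau_H)/n-\nabla\Phi(H/L)\|_\infty\le\eps$.

For a unit vector $e_j$, the increment $\Phi^*(H+e_j)-\Phi^*(H)$ lies between $S_j(\tau_H)/n$ and $S_j(\tau_{H+e_j})/n$. Since $\partial_j^2\Phi=3/5$, it differs from the corresponding increment of $L\Phi(\cdot/L)$ by at most $\eps+3/(10L)$. Monotone paths from $0$ to the ten corners in Lemma~\ref{lem:ingleton} have $20L$ steps in total. That lemma and \eqref{eq:violate} give $L/5\le20L\eps+6$, so $\eps\ge1/200$.
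\end{proof}

\section{Computational Complexity}\label{sec:size}

Let $k=1$. We use two published results. Every threshold function of $m$ Boolean variables with non-negative weights has an AND/OR circuit of size polynomial in $m$ \cite{BW}. There is also a family of monotone Boolean functions of $m$ variables that have general circuits of polynomial size but need AND/OR circuits of size $\exp(m^{\Omega(1)})$ \cite{Tardos}.

\begin{theorem}[Polynomial equivalence]\label{thm:size}
The magnetisation of a ferromagnet with $n$ spins is exactly the average of $n$ nodes of a relay circuit of size polynomial in $n$ and $L$. Conversely, an average of $R$ nodes of a relay circuit of size $s$ is $\eps$-realised by a ferromagnet with $O(R+Ls^2/\eps)$ spins.
\end{theorem}

\begin{proof}
The converse is Proposition~\ref{prop:compile}. For the first claim, Lemmas~\ref{lem:np} and~\ref{lem:canon}, applied to each spin, give $\sigma(u)=\sigma(\bar u)$. The sequence $\bar u$ makes $2L+2$ moves, alternately weakly up and weakly down. Each of its entries is a sum of at most $L$ relays, since $B_w=\sum_{\alpha>w}\one[A_w\ge\alpha]$.

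An upward move is computed by $n$ parallel rounds of $\sigma_i\leftarrow\sigma_i\vee\one[\lambda_i>0]$. A downward move is computed by $n$ rounds of $\sigma_i\leftarrow\sigma_i\wedge\one[\lambda_i\ge0]$. This uses $O(Ln^2)$ threshold gates, each with non-negative weights and at most $n+L$ inputs. Apply \cite{BW} to each gate.
\end{proof}

\begin{corollary}[Unrestricted readouts can be far smaller]
For infinitely many $L$ there is an order-preserving Boolean law that is computed from the relays by a general circuit of size polynomial in $L$, but that needs $\exp(L^{\Omega(1)})$ spins to be $\frac13$-realised by a ferromagnet.
\end{corollary}

\begin{proof}
Let $L=2m$, and apply the function of \cite{Tardos} to the relays $\relay{L-i+1}{i-1}$, $1\le i\le m$. Given $y\in\{0,1\}^m$, take $u_i=L-i+1$ if $y_i=1$ and $u_i=i-1$ otherwise. On this sequence the $i$th relay ends at $y_i$.

Every relay has an AND/OR circuit of size $O(m)$ in $y$, by the recursion $\hat\gamma\leftarrow\one[u_i\ge\alpha]\vee(\hat\gamma\wedge\one[u_i>\beta])$. Theorem~\ref{thm:size} and a final majority gate thus turn a ferromagnet with $n$ spins into an AND/OR circuit for the hard function, of size polynomial in $n$ and $L$.
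\end{proof}

\begin{table}[ht]
\centering
\caption{Laws realised by the total magnetisation.}
\begin{tabular}{llll}
\toprule
Couplings&Fields&Laws realised&Theorem\\
\midrule
Ferromagnetic&$1$&exactly the order-preserving laws&\ref{thm:ferro}\\
Antiferromagnetic&any&exactly the passive laws of finite memory&\ref{thm:anti}\\
Any sign&any&exactly the passive laws of finite memory&\ref{thm:anti}\\
Bounded degree&$1$&not all order-preserving laws&\ref{thm:degree}\\
Ferromagnetic&$4$&not all memoryless, passive, order-preserving laws&\ref{thm:four}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Representation and return-point memory.}
The theorems of Mayergoyz \cite{Mayergoyz} and Brokate \cite{Brokate90} concern independent relays. The necessity of order preservation for ferromagnets, and the sandwich argument behind Lemma~\ref{lem:canon}, are due to Middleton \cite{Middleton} and Sethna et al.\ \cite{Sethna}. Xing \cite{Xing} states a different converse: return-point memory yields an abstract partial order on histories, namely inclusion of Preisach staircases. That work does not construct a spin system with a prescribed output. Croce et al.\ \cite{Croce} extend return-point memory to several fields. To our knowledge, the sufficiency statements in Theorems~\ref{thm:ferro} and~\ref{thm:anti} are new.

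\paragraph{Interacting hysterons.}
Frustrated magnets can respond subharmonically \cite{DN}. Small systems of interacting hysterons already have a great variety of transition graphs \cite{vanHecke,TvH}, and particular finite-state machines have been built from them \cite{Liu}. Those works follow the individual elements. We allow auxiliary spins and prescribe the macroscopic response, so we do not classify microscopic transition graphs of a given size.

\paragraph{Symmetric networks and dissipative systems.}
Simulating directed computation by symmetric couplings of decreasing strength is a standard device for Hopfield networks \cite{Orponen}, and Proposition~\ref{prop:tree} uses it. It weakens the signal at every gate, whereas Proposition~\ref{prop:compile} has to amplify it. The two pawls make each memory spin act as a Muller C-element \cite{MB}. The function $V$ is a storage function in the sense of Willems \cite{Willems}. The polynomial $p$ in Theorem~\ref{thm:four} extends, up to sign, a non-expressible function from \cite{ZCJ}.

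\paragraph{Preisach attention.}
We take from \cite{Frydrych} the idea of comparing Ising magnets with a relay layer followed by a nonlinear readout. None of our proofs uses a result of that paper.

\section{Conclusion}\label{sec:concl}

The sign of the couplings determines which hysteresis laws Ising spins can approximate.
\begin{enumerate}
\item For ferromagnets in one field, no-passing is the only constraint. They are equivalent to one-layer PALs with monotone readout, at polynomial cost.
\item For antiferromagnets, finite memory and the second law are the only constraints.
\item Bounded degree imposes further constraints, as do four fields in the ferromagnetic case.
\end{enumerate}

\paragraph{Open questions.}
\begin{enumerate}
\item \emph{Two or three fields:} Do order preservation, passivity and finite memory characterise ferromagnets in these cases?
\item \emph{Degree:} Is degree $O(\log L)$ enough in Theorem~\ref{thm:ferro}, and which laws are realised on $\mathbb Z^d$?
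\item \emph{Disorder:} Our static fields are designed. Which laws remain if they are independent samples from a fixed distribution?
\end{enumerate}

\section*{Broader Impact Statement}
The results are mathematical. They may inform the design of materials with memory, and we see no specific route to harm.

\end{document}
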